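# Two Anonymous Messages Give Approximate Differential Privacy a 1/n Network Effect, at an Asymptotically Optimal Price among Finite Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PINE mechanism of Luo and Jennings (2020), a crowdsourcing initiator fixes a noise level in advance, and each of the $n$ users who then participate bears a privacy risk of $\epsilon/n$. This network effect keeps payments low, but it requires users to trust the initiator with their data. We determine how far this trust can be removed when users have only an anonymous channel. We study one-round protocols in which all users run the same randomizer, with private coins and without knowing $n$.

We construct a two-message protocol that is $(\epsilon/n,\ \xi\epsilon/n)$-differentially private against the initiator for every $n$. For a target error $T\le1$ with $T\epsilon\ge25$, it meets PINE's stated accuracy bound with the same $\epsilon$ and with $\xi=e^{-T\epsilon/25}$. No accurate protocol sustains such a guarantee for all $n$ with one message, or with $\xi=0$.

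We also prove a matching lower bound for all protocols with a finite alphabet and a message count of finite variance. The least $\epsilon$ that permits error $T$ with failure probability $\beta$ at all large turnouts is
$$(2+o(1))\,\frac{\sqrt{\ln(1/\beta)\ln(1/\xi)}}{T}\qquad\text{as }T,\beta,\xi\to0.$$
In PINE's participation game, total payment is proportional to $\epsilon$, so this gives the price of removing trust, including its leading constant.

## 1. Introduction

Surveys and rating systems depend on people who would rather keep their answers private. A large crowd helps to persuade them, because one answer is harder to infer from an average of many. Luo and Jennings (2020) build the PINE mechanism on this observation. The initiator adds Laplace noise of fixed scale $1/\epsilon$ to the participants' average. With $n$ participants, each bears a risk of $\epsilon/n$, so the total risk that she must compensate stays at $\epsilon$ however large the crowd becomes.

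However, the initiator sees every answer. Luo and Jennings close by asking for protection against an initiator who passes the data on, without losing the benefits of their mechanism. A standard remedy is to let users randomize their own answers and send them through an anonymous channel. This is difficult here because participation is voluntary. Users must act before the turnout is known, and different equilibria can have very different turnouts. If each user adds a fixed amount of noise with finite variance, the total noise grows like $\sqrt n$. The risk then falls only like $1/\sqrt n$, and the total risk grows with the crowd.

We show that anonymity can nevertheless produce the full $1/n$ effect, and we find its cost. Our results concern one-round protocols with a common randomizer that uses private coins and does not depend on $n$.

First, we give a mechanism, PAIR (Private Aggregation Independent of Recruitment), in which each user sends two short messages. The data affects the covariance of the message counts but not their mean. At every turnout, the initiator's entire view has risk $\epsilon/n$, up to an additive term $\xi\epsilon/n$ (Theorem 3). For $T\le1$ and $T\epsilon\ge25$, PAIR reproduces PINE's stated guarantees with $\xi=e^{-T\epsilon/25}$ (Corollary 2).

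Second, we prove that PAIR's value of $\epsilon$ is asymptotically optimal among protocols with a finite alphabet and a message count of finite variance (Theorems 2 and 4). The bound concerns a fixed protocol as the turnout grows, and it allows any method of decoding.

Third, we show that both the second message and the additive term are necessary, even with a countably infinite alphabet (Theorem 1 and Proposition 1).

Section 2 discusses earlier work and Section 3 sets out the model. Sections 4 and 5 give the lower bounds, Section 6 presents PAIR, and Section 7 concludes. The proofs are in the appendices.

## 2. Related Work

One line of work studies privacy when participation is endogenous. Ghosh and Ligett (2013) introduce a game in which privacy depends on turnout, and Luo and Jennings (2020) add payments and optimize them. Both use a trusted analyst. Bassily et al. (2026) study decentralized coalitions in which the privacy cost scales as an exogenous power of the coalition size. We ask which dependence on turnout an anonymous channel can actually deliver.

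A second line studies that channel, known as the shuffle model (Cheu et al., 2019; Erlingsson et al., 2019). For a fixed locally private randomizer, amplification theorems give a risk of order $n^{-1/2}$, up to a factor depending on the additive term (Balle et al., 2019; Feldman et al., 2021). Shvets (2026) finds sharp Gaussian asymptotics at this scale for single messages and their independent repetitions. In that setting the data moves the mean of the message histogram. The $1/n$ rate arises in the remaining case, where it does not.

Closest to our goal are the multi-message protocols that approach the accuracy of a trusted analyst (Balle et al., 2020; Ghazi et al., 2020a, 2020b). However, these calibrate each user's noise to $n$. Robust protocols tolerate the loss of some users (Balcer et al., 2021), but they too are designed around an intended turnout. We know of no earlier shuffle protocol that keeps a fixed error and risk $O(1/n)$ at all turnouts, nor of a sharp lower bound for this task.

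Finally, we use several known ideas. PAIR combines randomized response (Warner, 1965) with anonymous secret shares (Ishai et al., 2006). Its estimator is related to inner-product sketches (Alon et al., 1999; Charikar et al., 2002). A sketch's own secret randomness is known to provide privacy when a trusted party computes the sketch (Blocki et al., 2012; Dickens et al., 2022). Our privacy proof starts from the blanket decomposition of Balle et al. (2019). Proposition 1 is a direct application of the generating-function argument of Ghazi et al. (2020a). The use of cubic test functions for Gaussian comparison follows Eaton (1974) and Pinelis (1994).

## 3. Crowdsourcing with an Untrusted Initiator

Each participant $j\in\{1,\dots,n\}$ holds a bit $d_j$. We call $n$ the *turnout*. Participation is public, so that users can be paid, and the bits are what must be protected.

### 3.1 The Initiator

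The initiator receives messages through an ideal anonymous channel. It hides who sent each message, and whether two messages have the same sender.

**Definition 1.** *A* protocol *consists of a countable alphabet, two distributions $R_0,R_1$ on finite multisets of messages, and a possibly randomized estimator. The distributions do not depend on $n$. Each participant $j$ independently sends a multiset drawn from $R_{d_j}$. The initiator's* view *consists of $n$ and the multiset of all messages, and the estimator maps it to a number $\hat\mu$. The protocol is* finite *if the alphabet is finite and the number of messages has a finite second moment under both $R_0$ and $R_1$.*

A protocol is *$(T,\beta)$-accurate at $n$* if $\Pr[|\hat\mu-\mu|\ge T]\le\beta$ for every $\mu\in[0,1]$, when the bits are independent with mean $\mu$. For PINE, Luo and Jennings bound this failure probability by
$$A(n,T,\epsilon)=2e^{-nT^2/12}+e^{-T\epsilon/2}.\tag{1}$$
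The initiator's payoff is $-vA(n,T,\epsilon)-\pi n$, where $v$ is her penalty for failure and $\pi$ is the reward per participant.

### 3.2 The Users

**Definition 2.** *A protocol is* $(\epsilon,\xi)$-private at $n$ *if, for all $D,D'\in\{0,1\}^n$ that differ in one bit and all sets $E$ of views,*
$$\Pr_D[E]\le e^{\epsilon/n}\Pr_{D'}[E]+\xi\epsilon/n.\tag{2}$$

We call $\epsilon/n$ the *risk* and $\xi$ the *slack*. The additive term shrinks with the risk, since a constant term would allow a constant fraction of the crowd to be exposed. PINE's published output satisfies (2) with $\xi=0$, although its initiator's view does not. Throughout, we write
$$L=\ln(1/\beta),\qquad \Lambda=\ln(1/\xi),\qquad y_+=\max\{y,0\}.$$

Integrating (2) over level sets and using $\epsilon/n\le e^{\epsilon/n}-1$ gives
$$\xi+\mathbb E_Df\le e^{\epsilon/n}\,(\xi+\mathbb E_{D'}f)\tag{3}$$
for every $[0,1]$-valued function $f$ of the view.

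### 3.3 The Participation Game

As in PINE, a participant with privacy sensitivity $\theta$ has payoff $\pi-\theta\epsilon/n$. We treat the slack as a constraint on the design, which users do not price. If the marginal participant has sensitivity $\theta^*$, the total payment is
$$\pi n=\epsilon\theta^*.\tag{4}$$
Thus the cost of recruiting a given set of users is proportional to $\epsilon$, whatever the distribution of sensitivities.

## 4. The Limits of the Network Effect

We first rule out two simpler kinds of protocol.

**Proposition 1.** *If a protocol is $(\epsilon,0)$-private at infinitely many turnouts, then $R_0=R_1$.*

Hence a protocol with no slack either conveys nothing or eventually violates the guarantee.

**Theorem 1.** *Let $0<T\le1/4$, $0<\beta\le1/12$ and $\xi\le1/8$. Suppose that each user sends exactly one message, and that the protocol is $(T,\beta)$-accurate at $n_0$ and $(\epsilon,\xi)$-private at some $N\ge10n_0$. Then*
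$$\epsilon\ge\frac1{12T}\sqrt{\frac N{n_0}\ln\frac1{4\beta}}.$$

The proofs are in Appendices A and B. By (4), an initiator who uses one message must pay an amount that grows with the square root of the ratio between the largest and smallest turnouts she covers.

## 5. Bounding the Initiator's Payment

We now allow many messages per user. The following is our main lower bound.

**Theorem 2.** *Let $0<T<1/2$, and let $\beta,\xi>0$ satisfy $L>2$ and $\Lambda>25/2$. If a finite protocol is $(\epsilon,\xi)$-private and $(T,\beta)$-accurate at infinitely many turnouts, then*
$$\epsilon\ge\frac{1-2T}{T}\,\big(\sqrt{2L}-2\big)\big(\sqrt{2\Lambda}-5\big).\tag{5}$$

The proof, in Appendix C, identifies the structure of every such protocol. A risk of order $1/n$ forces $R_0$ and $R_1$ to have the same expected message counts. In a large crowd, the view is then equivalent to one Gaussian vector whose covariance depends on $\mu$. Let $s^2$ be its Fisher information at $\mu=1/2$. Accuracy forces $s$ to be at least about $\sqrt{2L}/T$. Privacy forces $\epsilon$ to be at least about $s\sqrt{2\Lambda}$, because a Gaussian quadratic form cannot have both tails much lighter than those of a Gaussian with the same variance.

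The bound also applies over a finite range of turnouts when communication is limited.

**Corollary 1.** *Fix $T,\beta,\xi$ as in Theorem 2, a value $\epsilon$ below the bound (5), and positive integers $k,m,n_0$. There is an $N$ such that no protocol with at most $k$ symbols and at most $m$ messages per user is $(\epsilon,\xi)$-private and $(T,\beta)$-accurate at every $n\in[n_0,N]$.*

## 6. The PAIR Mechanism

The preceding analysis says that the data must be placed in a covariance. Algorithm 1 does this with two signs. Each is uniformly random, and their product is a randomized answer.

> **Algorithm 1: PAIR**
>
> **Input:** a number of labels $K\ge1$ and a probability $\gamma\in(0,1/2]$.
>
> **Each participant $j$:**
> 1. With probability $\gamma$, sets $z_j=2d_j-1$. Otherwise he is a *noise user* and draws $z_j\in\{-1,1\}$ uniformly.
> 2. Draws a uniform label $k_j\in\{1,\dots,K\}$ and a uniform sign $a_j$, and sets $b_j=a_jz_j$.
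> 3. Sends $(k_j,\text{left},a_j)$ and $(k_j,\text{right},b_j)$.
>
> **The initiator:**
>
> 4. For each label $k$, finds the number $m_k$ of left messages, the sum $X_k$ of left signs and the sum $Y_k$ of right signs.
> 5. Computes $W=\sum_kX_kY_k/m_k$ and $Q=\sum_kX_k^2/m_k$, summing over labels with $m_k>0$.
> 6. Outputs $\hat\mu=\frac12+\frac{W}{2\gamma Q}$, or $\frac12$ if $Q=0$.

Each message has $\lceil\log_2K\rceil+2$ bits, regardless of the turnout.

**Theorem 3.** *Let $\Lambda\ge1$, $0<T\le1$ and $\ell=\ln\frac{1+\gamma}{1-\gamma}$. At every turnout $n\ge1$:*

*(a) PAIR is $(\epsilon,\xi)$-private whenever*
$$\epsilon\ge\frac{\ell}{1-\gamma}\big(\sqrt{2K\Lambda}+4\Lambda\big).\tag{6}$$

*(b) Its failure probability is at most $2\exp\big(-cK(1-e^{-n/K})\big)$, where $c=2\gamma^2T^2(1-3\gamma^2T^2)$.*

Intuitively, the two sums under a label reveal about as much as one randomized answer, however many users chose that label. The initiator therefore learns about $K$ answers' worth of information, and the exposure is shared among all $n$ users. If she colludes with some participants, we can condition on their messages and remove them. Part (a) then holds with $n$ equal to the number of remaining participants.

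**Corollary 2.** *Let $0<T\le1$ and $T\epsilon\ge25$. With $\gamma=1/3$ and $K=\lceil(6T\epsilon+9)/T^2\rceil$, PAIR is $(\epsilon,e^{-T\epsilon/25})$-private and has failure probability at most $A(n,T,\epsilon)$ at every $n$. Conversely, if also $T\le1/4$, every finite protocol that is $(\epsilon,\xi)$-private and meets this failure bound at every $n$ has $\xi\ge e^{-10T\epsilon}$.*

In this range, all payoffs of Section 3 are the same as under PINE. The equilibria and optimal rewards are therefore the same, although the initiator never sees the data. The exponent of the slack is also optimal among finite protocols, up to a constant factor, when $T\le1/4$.

To state the exact price, let $\epsilon^*(T,\beta,\xi)$ be the infimum of those $\epsilon$ for which some finite protocol is $(\epsilon,\xi)$-private at every turnout and $(T,\beta)$-accurate at all sufficiently large turnouts.

**Theorem 4.** *For $T,\beta,\xi$ as in Theorem 2,*
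$$(1-2T)\big(\sqrt{2L}-2\big)\big(\sqrt{2\Lambda}-5\big)\ \le\ T\epsilon^*\ \le\ 2\sqrt{(L+\ln2)\Lambda},$$
*and PAIR approaches the upper bound as $\gamma\to0$. In particular, $\epsilon^*=(2+o(1))\sqrt{L\Lambda}/T$ as $T,\beta,\xi\to0$.*

PINE's true failure probability tends to $e^{-T\epsilon}$ as $n$ grows, so its corresponding infimum is $L/T$. By (4), replacing PINE with the best finite protocol multiplies the payment for a given set of users by
$$(2+o(1))\sqrt{\Lambda/L}.$$
For example, when the slack equals the failure probability, removing trust asymptotically doubles the payment.

## 7. Conclusions

PINE's network effect does not need a trusted initiator if a small additive slack is allowed. Two anonymous messages produce it at every turnout, and one message cannot. Among finite protocols, further messages do not improve the leading constant in the payment.

Two questions remain. First, Corollary 1 does not say how quickly communication must grow with a known population size in order to beat (5). Second, our optimal constant is approached with small $\gamma$, for which PAIR needs a large crowd before it is accurate. Theorem 3 gives explicit guarantees for smaller crowds, but we have not determined the best constant there.

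## Appendix A. Proof of Proposition 1

Let $f$ map the alphabet to $(0,1]$. Let $G_d(f)>0$ be the expectation under $R_d$ of the product of $f$ over a user's messages. The product of $f$ over all users' messages is a $[0,1]$-valued function of the view. Applying (3) to $(1,0,\dots,0)$ and $(0,\dots,0)$ gives
$$G_1(f)G_0(f)^{n-1}\le e^{\epsilon/n}G_0(f)^n.$$
Letting $n\to\infty$ gives $G_1(f)\le G_0(f)$, and exchanging the two datasets gives the reverse inequality. These generating functions determine the joint law of the message counts, so $R_0=R_1$. ∎

## Appendix B. Proof of Theorem 1

Let $r_0,r_1$ be the mass functions of the message. On the union of their supports, put
$$r=\frac{r_0+r_1}2,\qquad\psi=\frac{r_1-r_0}{r_1+r_0},\qquad\chi^2=\sum_yr(y)\psi(y)^2\le1.$$

**Accuracy.** At $\mu=\frac12\pm T$, a message has mass function $r(1\pm2T\psi)$. The affinity $\sum\sqrt{pp'}$ of these two mass functions is
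$$\sum r\sqrt{1-4T^2\psi^2}\ge1-4T^2\chi^2\ge e^{-5T^2\chi^2}.$$
Affinity multiplies over independent samples and cannot decrease under processing. The test $\hat\mu\ge\frac12$ has both error probabilities at most $\beta$, so its two output laws have affinity at most $2\sqrt\beta$. Therefore
$$\chi^2\ge\frac{\ln(1/(4\beta))}{10n_0T^2}.\tag{7}$$
In particular, $N\chi^2\ge16$.

**Privacy.** Let $k=\lceil4\sqrt N/\chi\rceil$. Then $k\le N$ and $k\le5\sqrt N/\chi$. Compare the all-zero dataset of size $N$ with one containing $k$ ones. The sum of $\psi$ over all messages has variance at most $2N\chi^2$ under each, and its two means differ by $2k\chi^2$.

By Chebyshev's inequality, thresholding at the midpoint errs with probability at most $2N/(k^2\chi^2)\le1/8$ under each dataset. Applying (3) $k$ times gives
$$e^{k\epsilon/N}\ge\frac{7/8+\xi}{1/8+\xi}\ge4.$$
Hence $\epsilon\ge(\ln4)\chi\sqrt N/5$. The result follows from (7), since $\ln4/(5\sqrt{10})>1/12$. ∎

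## Appendix C. Proof of Theorem 2

We first prove the tail bound for quadratic forms. Here $g,g_1,g_2,\dots$ are independent standard normal variables with density $\varphi$.

**Lemma 1.** *Let $S=\sum_{i=1}^r\lambda_i(g_i^2-1)$, where $2\sum\lambda_i^2=1$ and $\sum\lambda_i^3\ge0$. If $q\ge5$, $x\ge0$ and $\mathbb E(S-x)_+\le xe^{-q^2/2}$, then $x>q-5$.*

*Proof.* We first show that
$$\mathbb E(S-x)_+^3\ge\mathbb E(g-x)_+^3.\tag{8}$$
Let $\omega$ be an independent exponential variable of mean 2, so that $g^2+\omega$ is chi-squared with three degrees of freedom. Let $h$ be continuously differentiable, with $h'$ of polynomial growth. Comparing densities gives $\mathbb E[g^2h(g^2)]=\mathbb Eh(g^2+\omega)$. Integration by parts in $\omega$ then gives
$$\mathbb E[(g^2-1)h(g^2)]=2\,\mathbb Eh'(g^2+\omega).$$
Put $f(y)=(y-x)_+^3$ and $S_t=\sqrt t\,S+\sqrt{1-t}\,g$. For $0<t<1$, this identity and Gaussian integration by parts yield
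$$\frac{d}{dt}\mathbb Ef(S_t)=\frac12\Big(\sum_i2\lambda_i^2\,\mathbb Ef''\big(S_t+\sqrt t\,\lambda_i\omega\big)-\mathbb Ef''(S_t)\Big).$$
Choose $i$ at random with probabilities $2\lambda_i^2$. The shift $\sqrt t\lambda_i\omega$ is then independent of $S_t$ and has mean $4\sqrt t\sum\lambda_i^3\ge0$. Since $f''$ is convex and nondecreasing, Jensen's inequality shows that the derivative is nonnegative. This proves (8).

Next, $|\lambda_i|\le1/\sqrt2$, so
$$\ln\mathbb Ee^{S/2}=\frac12\sum_i\big(-\lambda_i-\ln(1-\lambda_i)\big)\le\sum_i\frac{\lambda_i^2}{4(1-|\lambda_i|)}<\ln2.$$
The function $y^3e^{-y/2}$ decreases for $y\ge6$. Splitting at $y=q^2$ therefore gives $y_+^3\le q^4y_++q^6e^{-q^2/2}e^{y/2}$ for all real $y$.

Suppose that $x\le q-5$. Taking $y=S-x$ gives
$$\mathbb E(S-x)_+^3\le(q^4x+2q^6)e^{-q^2/2}\le3q^6e^{-q^2/2}.$$
On the other hand, restricting $g$ to $[q-5,q-3]$ gives
$$\mathbb E(g-x)_+^3\ge4\varphi(q-3)\ge1.5\,e^{3q-4.5}\,e^{-q^2/2}.$$
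At $q=5$ we have $1.5e^{10.5}>54000>3\cdot5^6$, and $e^{3q}/q^6$ increases for $q\ge2$. The last two displays thus contradict (8). ∎

We now prove the theorem.

**Step 1: Changing the population mean.** Fix a turnout $n$ at which the protocol is private and a $[0,1]$-valued function $f$ of the view. Let $F(\mu)=\xi+\mathbb E_\mu f$, and let $F_j^d$ be the same quantity with bit $j$ fixed to $d$. Then $F'=\sum_j(F_j^1-F_j^0)$. By (3),
$$|F_j^1-F_j^0|\le(e^{\epsilon/n}-1)\min\{F_j^0,F_j^1\}\le(e^{\epsilon/n}-1)F.$$
With $\epsilon_n=n(e^{\epsilon/n}-1)$, which tends to $\epsilon$, we obtain
$$\xi+\mathbb E_{\mu'}f\le e^{\epsilon_n|\mu'-\mu|}\,(\xi+\mathbb E_\mu f).\tag{9}$$

**Step 2: The expected counts agree.** Identify multisets with their count vectors. Suppose that $R_0$ and $R_1$ have different means. For any $\mu'\ne\mu$, the law of large numbers gives events whose probabilities tend to 1 under $\mu'$ and to 0 under $\mu$. Then (9) gives $\xi+1\le e^{\epsilon|\mu'-\mu|}\xi$, which is false when $\mu'$ is close to $\mu$.

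**Step 3: The Gaussian limit.** For $\mu\in(0,1)$, a user's count vector has law $(1-\mu)R_0+\mu R_1$, whose support does not depend on $\mu$. The differences of its support points generate a lattice of some rank $r$. If $r=0$, the view is constant and accuracy requires $\beta\ge1/2$, contrary to $L>2$. So $r\ge1$.

Subtract a fixed support point and use a basis of this lattice as coordinates. The vector now lies in $\mathbb Z^r$. By Step 2, its mean $\nu$ does not depend on $\mu$, and its covariance is $\Sigma_\mu=(1-\mu)\Sigma_0+\mu\Sigma_1$. This matrix is positive definite for $\mu\in(0,1)$. The view is equivalent to the sum $Z_n$ of $n$ independent copies.

We use the lattice local limit theorem (Bhattacharya & Ranga Rao, 1976, §22). It states that, for independent identically distributed vectors in $\mathbb Z^r$ with mean $\nu$ and finite covariance $\Sigma$, whose support differences generate $\mathbb Z^r$,
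$$\sup_{z\in\mathbb Z^r}\Big|n^{r/2}\Pr[Z_n=z]-\varphi_\Sigma\Big(\frac{z-n\nu}{\sqrt n}\Big)\Big|\to0,$$
where $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$.

Let $U$ be independent and uniform on $[0,1)^r$, and put $V_n=(Z_n+U-n\nu)/\sqrt n$. The density of $V_n$ converges pointwise to $\varphi_{\Sigma_\mu}$. By Scheffé's lemma, its law converges in total variation to $\Gamma_\mu=\mathcal N(0,\Sigma_\mu)$. The vector $V_n$ is a randomized function of the view, and the view can be recovered from $V_n$ by rounding down. Thus both guarantees apply to $V_n$.

After a linear change of coordinates, we may assume that $\Sigma_{1/2}=I$ and
$$\Sigma_\mu=\operatorname{diag}\big(1+(2\mu-1)\lambda_i\big).$$
Here $|\lambda_i|\le1$, because $\Sigma_0$ and $\Sigma_1$ are positive semidefinite. The derivative of the log-density with respect to $\mu$ at $\frac12$ is $S(y)=\sum_i\lambda_i(y_i^2-1)$. Its variance under $\Gamma_{1/2}$ is $s^2=2\sum\lambda_i^2$. Expectations below are under $\Gamma_{1/2}$.

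**Step 4: Accuracy bounds $s$.** Fix $\beta'>\beta$ and a sufficiently large turnout at which the protocol is accurate. The outcome $\hat\mu\ge\frac12$ is a failure at $\mu=\frac12-T$, and its complement is a failure at $\mu=\frac12+T$. View these two outcomes as complementary randomized tests of $V_n$, extended arbitrarily to all of $\mathbb R^r$. One of them has mean at least $\frac12$ under $\Gamma_{1/2}$. By Step 3, there are therefore $\mu\in\{\frac12\pm T\}$ and a $[0,1]$-valued $f$ with
$$\mathbb Ef\ge\tfrac12,\qquad\int f\,d\Gamma_\mu\le\beta'.$$

Put $v_i=1+(2\mu-1)\lambda_i\ge1-2T$ and $\tau=Ts/(1-2T)$. The log-likelihood ratio is
$$J=\ln\frac{d\Gamma_{1/2}}{d\Gamma_\mu}=\frac12\sum_i\big(\ln v_i+(v_i^{-1}-1)y_i^2\big).$$
Its variance is $\frac12\sum(v_i^{-1}-1)^2\le\tau^2$. Its mean is at most $\tau^2/2$, since
$$\ln v_i+v_i^{-1}-1=\int_1^{v_i}\frac{w-1}{w^2}\,dw\le\frac{(v_i-1)^2}{2(1-2T)^2}.$$
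By Chebyshev's inequality, $J>\tau^2/2+2\tau$ has probability at most $\frac14$. Hence
$$\beta'\ge\mathbb E[fe^{-J}]\ge\tfrac14e^{-\tau^2/2-2\tau}\ge e^{-(\tau+2)^2/2}.$$
Letting $\beta'\downarrow\beta$ gives
$$s\ge\frac{1-2T}T\big(\sqrt{2L}-2\big)>0.\tag{10}$$

**Step 5: Privacy bounds $\epsilon/s$.** By (9) and Step 3, the function $\mu\mapsto\ln(\xi+\Gamma_\mu(E))$ is $\epsilon$-Lipschitz on $(0,1)$ for every Borel set $E$. Differentiating at $\frac12$ gives
$$|\mathbb E[S\mathbf 1_E]|\le\epsilon\big(\xi+\Gamma_{1/2}(E)\big).$$
Choose $\sigma\in\{-1,1\}$ with $\sigma\sum\lambda_i^3\ge0$, and take $E=\{\sigma S>\epsilon\}$. Then $\mathbb E(\sigma S-\epsilon)_+\le\epsilon\xi$. Lemma 1, applied to $\sigma S/s$ with $x=\epsilon/s$ and $q=\sqrt{2\Lambda}$, gives $\epsilon>s(\sqrt{2\Lambda}-5)$. Together with (10), this proves (5). ∎

## Appendix D. Proof of Corollary 1

Suppose that such a protocol exists for every $N$. The pairs $(R_0,R_1)$ lie in a fixed product of two finite-dimensional simplices, so a subsequence converges. Fix $n\ge n_0$. Along this subsequence, the laws of the view converge in total variation, uniformly over datasets. Hence the limiting pair satisfies (2).

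For any $\beta'>\beta$, the limiting pair is also $(T,\beta')$-accurate at $n$, using at that turnout the estimator of a sufficiently late protocol in the subsequence. For $\beta'$ close to $\beta$, this contradicts Theorem 2. ∎

## Appendix E. Proof of Theorem 3

**Part (a).** Let $\alpha=\epsilon/n$, and let the datasets differ at user 1. Changing his bit changes the probability of any pair of messages he sends by a factor of at most $e^\ell$. So the claim holds if $\alpha\ge\ell$.

Assume that $\alpha<\ell$. Put $\kappa=\tanh(\alpha/2)$ and $\rho=\kappa/\gamma$. Since $\tanh(\ell/2)=\gamma$ and $\tanh$ is concave on $[0,\infty)$, we have $\alpha/\ell\le\rho<1$. We bound
$$\delta=\sup_E\big(\Pr_D[E]-e^\alpha\Pr_{D'}[E]\big).$$

*The likelihood ratio.* Reveal which of the users $2,\dots,n$ are noise users, and reveal the messages of the rest of them. This information has the same law under both datasets, and revealing it cannot decrease $\delta$. What remains is the multiset $\mathcal V$ of messages from user 1 and the other noise users. The number of these users is $M\sim1+\operatorname{Bin}(n-1,1-\gamma)$. In this part, $m_k,X_k,Y_k$ and $W$ are computed from $\mathcal V$.

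Given $M$, let $P$ be the law under which user 1 is also a noise user. Under $P$, all labels and signs $k_j,a_j,b_j$ of these $M$ users are independent and uniform. If user 1 holds $d$, their true joint law has density $1+(2d-1)\gamma a_1b_1$ with respect to $P$.

Given $\mathcal V$ and the users' labels, the signs $a_j,b_j$ of a user with label $k$ are independent under $P$, with means $X_k/m_k$ and $Y_k/m_k$. Thus $\mathbb E_P[\sum_ja_jb_j\mid\mathcal V]=W$. By exchangeability, the density of $\mathcal V$ is exactly
$$1+(2d-1)\gamma W/M.\tag{11}$$
The variable $W$ is symmetric under $P$, and $e^\alpha+1=2/(1-\kappa)$. For either order of the datasets, (11) therefore gives
$$\delta\le(e^\alpha+1)\,\mathbb E\Big(\frac{\gamma W}M-\kappa\Big)_+\le\frac{2\gamma}{1-\gamma}\,\mathbb E\frac{(W-\rho M)_+}M,\tag{12}$$
where the expectation is over $M$ and $P$.

*A bound that does not grow with the crowd.* Fix the labels and $0<t<1$, and let $g$ be standard normal. Using $\cosh y\le e^{y^2/2}$ twice, for each nonempty label we have
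$$\mathbb Ee^{tX_kY_k/m_k}\le\mathbb Ee^{t^2X_k^2/(2m_k)}=\mathbb Ee^{tgX_k/\sqrt{m_k}}\le\mathbb Ee^{t^2g^2/2}=(1-t^2)^{-1/2}.$$
The signs under different labels are independent, so $\mathbb E[e^{tW}\mid M]\le(1-t^2)^{-K/2}$.

*Averaging over $M$.* The identity $\frac1m\binom{n-1}{m-1}=\frac1n\binom nm$ gives, for $0<x\le1$,
$$\mathbb E\frac{x^M}M\le\frac{(\gamma+(1-\gamma)x)^n}{n(1-\gamma)}\le\frac{e^{-n(1-\gamma)(1-x)}}{n(1-\gamma)}.$$
Take $x=e^{-t\rho}$, so that $1-x\ge\rho(1-e^{-t})\ge\frac\alpha\ell\cdot\frac t{1+t}$. Put $u=(1-\gamma)\epsilon/\ell$. Applying $y_+\le e^{ty}/(et)$ in (12), we obtain
$$n\delta\le\frac{2\gamma}{et(1-\gamma)^2}\cdot(1-t^2)^{-K/2}\cdot e^{-ut/(1+t)}.\tag{13}$$

Choose $t=\sqrt{2\Lambda/(K+2\Lambda)}$. The middle factor of (13) is $(1+2\Lambda/K)^{K/2}\le e^\Lambda$. By (6),
$$2\Lambda(1+1/t)\le4\Lambda+\sqrt{2K\Lambda}\le u.$$
So the last factor is at most $e^{-2\Lambda}$, and also $1/t\le u$. Since $2\gamma\le\ell$ and $e(1-\gamma)\ge1$, the first factor is at most $\ell u/(1-\gamma)=\epsilon$. Hence $\delta\le\xi\epsilon/n$.

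**Part (b).** The $z_j$ are independent signs with mean $\gamma(2\mu-1)$, and they are independent of the labels and left signs. Condition on the labels and left signs. Then
$$W=\sum_jw_jz_j,\qquad w_j=\frac{a_jX_{k_j}}{m_{k_j}},\qquad\sum_jw_j=\sum_jw_j^2=Q.$$
If $Q>0$, failure means that $W$ differs from its conditional mean by at least $2\gamma TQ$. Hoeffding's inequality bounds this probability by $2e^{-\eta Q}$, where $\eta=2\gamma^2T^2$. The bound is trivial if $Q=0$.

Given the labels, the terms $X_k^2/m_k$ are independent, with mean 1 and second moment at most 3. Each therefore satisfies
$$\mathbb Ee^{-\eta X_k^2/m_k}\le1-\eta+\tfrac32\eta^2=1-c.$$
The counts $m_k$ are negatively associated (Dubhashi & Ranjan, 1998). In particular, the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of their expectations. Since $\Pr[m_k>0]\ge1-e^{-n/K}$,
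$$\mathbb Ee^{-\eta Q}\le\mathbb E\prod_k(1-c)^{\mathbf 1[m_k>0]}\le\exp\big(-cK(1-e^{-n/K})\big).\qquad∎$$

## Appendix F. Proof of Corollary 2

With $\gamma=1/3$, we have $c\ge4T^2/27$. Also $K(1-e^{-n/K})\ge(1-1/e)\min\{n,K\}$. By Theorem 3(b), the failure probability is at most $2e^{-T^2\min\{n,K\}/12}$. This is at most (1), because $2e^{-KT^2/12}\le2e^{-3/4}e^{-T\epsilon/2}\le e^{-T\epsilon/2}$.

Let $\Lambda=T\epsilon/25\ge1$. We have $KT^2\le6T\epsilon+10\le6.4\,T\epsilon$, so $\sqrt{2K\Lambda}\le0.72\epsilon$. Also $4\Lambda\le0.16\epsilon$ and $\ell/(1-\gamma)=\frac32\ln2<1.04$. Thus (6) holds.

For the converse, a slack below $e^{-10T\epsilon}$ would imply privacy with $\Lambda=10T\epsilon$. Apply Theorem 2 with this $\Lambda$, and let $\beta\downarrow e^{-T\epsilon/2}$. Writing $y=\sqrt{T\epsilon}\ge5$, we obtain
$$\sqrt{20}\,y\le5+\frac{2y^2}{y-2}\le\frac{13}3y,$$
which is false. ∎

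## Appendix G. Proof of Theorem 4

The lower bound is Theorem 2. For the upper bound, fix $\gamma$ and take $K=\lfloor(L+\ln2)/c\rfloor+1$. The bound in Theorem 3(b) tends to $2e^{-cK}<\beta$, so PAIR is accurate at all large turnouts. It is private at every turnout when $\epsilon$ equals the right side of (6).

As $\gamma\to0$, we have $\ell/(2\gamma)\to1$ and $2\gamma^2K\to(L+\ln2)/T^2$. The right side of (6) therefore tends to $2\sqrt{(L+\ln2)\Lambda}/T$. ∎
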